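# DESCENT CURVES FOR SECOND-ORDER ERROR BOUNDS AND A LAW OF THE ITERATED LOGARITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Sun proved that, in a Banach space with modulus of smoothness of power $m$, a negative curvature condition on $f$ gives an error bound of order $m$ for the inequality $f\le0$. We ask whether a solution can then be reached along a curve $\gamma$ with $f(\gamma(t))\le\lambda-t$, and how regular the curve can be. We construct such curves for continuous $f$ and $\lambda>f(\gamma(0))>0$. They are Hölder continuous of exponent $1/m$ if $m<2$. If $m=2$ and the curvature constant is $\delta$, their modulus of continuity is asymptotically at most $(1+\varepsilon)\sqrt{(2h/\delta)\log\log(1/h)}$. In $\mathbb R^n$ with $m=2$, lower semicontinuity suffices and $\lambda=f(\gamma(0))$ is allowed. For this value of $\lambda$ we show that neither the iterated logarithm nor the constant 2 can be improved in $\mathbb R^3$, and that a rectifiable curve need not exist even in $\mathbb R^2$.

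**Key words.** error bound, descent curve, Hölder smooth subdifferential, martingale, law of the iterated logarithm

**AMS subject classifications.** 46B20, 49J52, 60G17, 90C26

## 1. Introduction

We study the curves that realize second-order error bounds. Let $X$ be a uniformly smooth Banach space with modulus of smoothness of power $m\in(1,2]$, let $f$ be a proper lower semicontinuous function on $X$, and put $S:=\{f\le0\}$ and $f_+:=\max\{f,0\}$. The condition of interest is

$$\liminf_{v\to0}\frac{f(y+v)-f(y)-\langle\xi,v\rangle}{\|v\|^m}\le-\delta\quad\text{for all }\xi\in X^*,\tag{1.1}$$

where $\delta>0$. Only the $\xi$ in the Hölder-smooth subdifferential matter, since the lower limit is $-\infty$ for the others. For a $C^2$ function on $\mathbb R^n$ and $m=2$, (1.1) says that the Hessian has an eigenvalue at most $-2\delta$.

Following work of Huang and Ng [9] and Wu and Ye [17], He and Sun [8, Theorem 3.1] showed that if (1.1) holds strictly wherever $0<f<\infty$, then

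$$\operatorname{dist}^m(x,S)\le(mL/\delta)f(x)_+,\tag{1.2}$$

where $L$ is the smoothness constant recalled in section 2. This locates a solution near $x$. It does not say whether that solution can be reached without first climbing to much higher values of $f$. For $\lambda\ge f(x)>0$, call a continuous map $\gamma:[0,\lambda]\to X$ a *descent curve from $x$ at level $\lambda$* if

$$\gamma(0)=x\quad\text{and}\quad f(\gamma(t))\le\lambda-t\quad\text{for all }t\in[0,\lambda].$$

Thus $\gamma$ is a selection of the shrinking sublevel sets, and it ends in $S$. We do not require $f\circ\gamma$ to be monotone.

The first-order situation is well understood. Under a lower bound on the slope and suitable compactness and continuity assumptions, projection onto successive sublevel sets produces Lipschitz curves of this kind; see Drusvyatskiy, Ioffe, and Lewis [5]. Under (1.1), the bound (1.2) shows only that the sublevel sets move in a Hölder continuous way, and a Hölder continuous set-valued map may have no continuous selection [3]. We know of no earlier result on descent curves under (1.1).

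In section 3 we prove that descent curves exist when $f$ is continuous and $\lambda>f(x)$. They can be chosen $1/m$-Hölder for $m<2$. For $m=2$ our estimate contains an iterated logarithm whose coefficient does not depend on the space. In section 4 we show that this coefficient is optimal in $\mathbb R^3$, even for estimates that are only required to hold uniformly over polynomials.

The proofs are probabilistic. The link between the least Hessian eigenvalue and controlled random walks appears in Blanc and Rossi [1], and related deterministic games appear in Kohn and Serfaty [10]. The use of random trajectories to find paths for subharmonic functions goes back at least to Fuglede [7]; for the length of such paths see [11]. The iterated logarithm is the one in Taylor's theorem on the exact variation of Brownian motion [16], extended in [6, 12]. What we add is that the pointwise condition (1.1) always supplies curves of this regularity, and in general supplies no better ones by any method.

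## 2. Smoothness and walks

In sections 2 and 3, $X$ and $m$ are as above. Let $J_m(y)$ be the derivative of $\|\cdot\|^m/m$ at $y$, so that $\|J_m(y)\|=\|y\|^{m-1}$. By [8, Lemma 2.3] there is a constant $L$ such that $\langle J_m(y)-J_m(z),y-z\rangle\le L\|y-z\|^m$ for all $y,z$. Necessarily $L\ge1$, and $L=1$ works in a Hilbert space with $m=2$. Integration along a segment gives

$$\|y+v\|^m\le\|y\|^m+m\langle J_m(y),v\rangle+L\|v\|^m.\tag{2.1}$$

Fix $\varepsilon\in(0,1/8]$. In sections 2 and 3, $C$ denotes constants depending only on $m$ and $\varepsilon$. For $0<h\le T$ put

$$\Theta(h,T):=\begin{cases}\sqrt{2h\log\log(16T/h)},&m=2,\\0,&m<2,\end{cases}$$

and put $\Theta(0,T):=0$. This function is nondecreasing in each variable, and $\Theta(ch,cT)=\sqrt c\,\Theta(h,T)$. Moreover,

$$\Theta(h',T)\le\sqrt c\,\Theta(h,T)\quad\text{if }c\ge1,\ h'\le ch,\text{ and }h,h'\le T.\tag{2.2}$$

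We use the following case of the Borwein–Preiss principle.

**LEMMA 2.1** (see [2]). *Let $G:X\to\mathbb R$ be lower semicontinuous and bounded below, and let $\eta>0$. There is a point $z$ with $G(z)<\inf G+\eta$ that minimizes $G+\eta\sum_j\mu_j\|\cdot-z_j\|^m$ for some convergent sequence $(z_j)$ and some $\mu_j\ge0$ with $\sum_j\mu_j=1$.*

The next lemma is a standard property of paraconvex functions (cf. [15]). We prove it because the constant matters.

**LEMMA 2.2.** *Let $W\subset X$ be open, let $V:W\to\mathbb R$ be bounded, and let $\kappa>0$. Suppose that*

$$V(y)\le\tfrac12\big(V(y+v)+V(y-v)\big)+\kappa\|v\|^m\quad\text{whenever }[y-v,y+v]\subset W.\tag{2.3}$$

*Then for each $y\in W$ there is $\xi\in X^*$ such that, for all small $v$,*

$$V(y+v)\ge V(y)+\langle\xi,v\rangle-\frac{\kappa}{2^{m-1}-1}\|v\|^m.$$

*Proof.* Put $q_n(v):=2^n(V(y+2^{-n}v)-V(y))$. If $[y,y+2^{-n}v]\subset W$, then (2.3) gives

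$$q_{n+1}(v)\le q_n(v)+\kappa2^{-(n+1)(m-1)}\|v\|^m.$$

Hence $q(v):=\lim q_n(v)$ exists in $[-\infty,\infty)$ for every $v$, and $q(v)\le q_0(v)+\kappa(2^{m-1}-1)^{-1}\|v\|^m$ for small $v$. Since $m>1$, (2.3) also shows that $q$ is midpoint convex. As $q(0)=0$, it is finite everywhere. Being bounded above near $0$, it is convex and continuous. Take $\xi\in\partial q(0)$. ∎

**DEFINITION 2.3.** *Let $\sigma_1,\dots,\sigma_N$ be independent uniform signs. A* walk *from $y$ is a sequence*

$$M_0=y,\qquad M_k=M_{k-1}+\sigma_kd_k\quad(1\le k\le N),$$

*where $d_k\in X$ depends only on $\sigma_1,\dots,\sigma_{k-1}$. Its* segments *are the finitely many sets $[M_{k-1}-d_k,M_{k-1}+d_k]$. Its* clock *is $\tau_k:=\sum_{j\le k}\|d_j\|^m$. Its* trajectory *$Y$ satisfies $Y(\tau_k)=M_k$, is affine between these times, and is constant after $\tau_N$.*

We first show that most trajectories are regular after a change of time. The argument adapts Taylor's separation of good and bad intervals [16] (see also [6, 12]). The reduction to scalar martingales is in the spirit of [13].

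**PROPOSITION 2.4.** *Let $Y$ be the trajectory of a walk and let $T>0$. With probability at least $1-\varepsilon/2$, there is an increasing homeomorphism $\varphi$ of $[0,T]$ such that, for all $s,t\in[0,T]$ and $h=|t-s|$,*

$$\|Y(\varphi(t))-Y(\varphi(s))\|\le(1+\varepsilon)^2\Theta(h,T)+C(Lh)^{1/m}.$$

*Proof.* By scaling we may take $T=1$.

*Step 1: one interval.* Fix a nondegenerate interval $I=[s,t]\subset[0,1]$. Let $\chi_k$ be the indicator of the event $[\tau_{k-1},\tau_k]\subset I$, which depends only on $\sigma_1,\dots,\sigma_{k-1}$. Put $Z_k:=\sum_{j\le k}\chi_j\sigma_jd_j$. Then $Y(t)-Y(s)$ differs from $Z_N$ by at most two incomplete steps. An incomplete step of duration $h'\le\min\{|I|,\|d_k\|^m\}$ has length $h'\|d_k\|^{1-m}\le|I|^{1/m}$.

Let $F(z):=(L|I|+\|z\|^m)^{1/m}$. By (2.1) and the concavity of the $m$th root,

$$F(z+v)\le F(z)+F(z)^{1-m}\langle J_m(z),v\rangle+(L|I|)^{1/m}\|v\|^m/|I|.$$

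Sum this along $(Z_k)$ and use $\sum_k\chi_k\|d_k\|^m\le|I|$. We obtain

$$\|Y(t)-Y(s)\|\le4(L|I|)^{1/m}+|R_I|,\qquad R_I:=\sum_k\sigma_kc_k,\tag{2.4}$$

where $c_k:=\chi_kF(Z_{k-1})^{1-m}\langle J_m(Z_{k-1}),d_k\rangle$. The number $c_k$ depends only on the earlier signs, and $|c_k|\le\chi_k\|d_k\|$.

*Step 2: weights.* Let $Q\ge4$ be an integer depending only on $\varepsilon$, to be fixed in Step 3. For $n\ge0$, let $\mathcal I_n$ consist of the nondegenerate subintervals of $[0,1]$ with endpoints in $2^{-n}\mathbb Z$ and length at most $Q2^{-n}$. Their total length is at most $Q^2$, and at most $Q^2$ of them contain a given nondegenerate interval. We define thresholds $\theta_n$ and weights $w_{n,I}$ for $I\in\mathcal I_n$.

If $m<2$, put $\theta_n:=0$ and $w_{n,I}:=R_I^2|I|^{1-2/m}$. The time interval of a nonzero step $d_k$ can lie in a member of $\mathcal I_n$ only if $2^n\le Q\|d_k\|^{-m}$. So the sum of $|I|^{1-2/m}$ over all such pairs $(n,I)$ is at most $C\|d_k\|^{m-2}$. Since $\mathbb ER_I^2=\mathbb E\sum_kc_k^2$,

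$$\mathbb E\sum_{n,I}w_{n,I}\le C\,\mathbb E\sum_{k:\,\tau_k\le1}\|d_k\|^m\le C.$$

If $m=2$, put $\theta_n:=\sqrt{2(1+\varepsilon)\log(n+2)}$. Let $w_{n,I}:=R_I^4/|I|$ when $|R_I|>\theta_n|I|^{1/2}$, and let $w_{n,I}:=0$ otherwise. Since $\sum_kc_k^2\le|I|$ and $\cosh a\le e^{a^2/2}$, we have $\mathbb Ee^{aR_I}\le e^{a^2|I|/2}$ for all real $a$. Hence $\mathbb P(|R_I|>\theta|I|^{1/2})\le2e^{-\theta^2/2}$ for $\theta>0$, and

$$\mathbb Ew_{n,I}\le C|I|\,\theta_n^4(n+2)^{-1-\varepsilon}.$$

Again $\mathbb E\sum w_{n,I}\le C$.

In both cases

$$|R_I|\le\theta_n|I|^{1/2}+w_{n,I}^{\alpha}|I|^{1/m-\alpha},\tag{2.5}$$

where $\alpha=1/2$ if $m<2$ and $\alpha=1/4$ if $m=2$. Note that $\alpha<1/m$.

By Markov's inequality there is $\eta=\eta(m,\varepsilon)>0$ such that $\eta\sum w_{n,I}\le\varepsilon$ with probability at least $1-\varepsilon/2$. Fix such an outcome. Let $\mu$ be Lebesgue measure on $[0,1]$ plus, for each $(n,I)$, the mass $\eta w_{n,I}$ spread uniformly over $I$. Then $\mu$ has no atoms and $\mu[0,1]\le1+\varepsilon$.

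*Step 3: all intervals.* Given $s<t$ in $[0,1]$, put $H:=\mu[s,t]\ge t-s$ and choose $n$ with $Q2^{-n-1}<t-s\le Q2^{-n}$. Up to its endpoints, $[s,t]$ is a union of nonoverlapping intervals: one from $\mathcal I_n$ and, for each $i>n$, at most two from $\mathcal I_i$ of length $2^{-i}$. Each has weight at most $H/\eta$.

Add (2.4) and (2.5) over these intervals. The terms without thresholds are dominated by geometric series and contribute at most $C(LH)^{1/m}$. The others contribute at most

$$\theta_n(t-s)^{1/2}+2\sum_{i>n}\theta_i2^{-i/2}\le(1+C_0Q^{-1/2})\,\theta_n(t-s)^{1/2},$$

where $C_0$ is absolute. Fix $Q$ so that $C_0Q^{-1/2}\le\varepsilon$. Since $\log(n+2)\le\log\log(16/(t-s))+C$, we get

$$\|Y(t)-Y(s)\|\le(1+\varepsilon)^{3/2}\Theta(t-s,1)+C(LH)^{1/m}.$$

Let $\varphi$ be the inverse of $t\mapsto\mu[0,t]/\mu[0,1]$. It maps an interval of length $h$ to one whose $\mu$-measure, and hence whose length, is at most $(1+\varepsilon)h$. Now apply (2.2). ∎

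The next result turns (1.1) into a curve that lowers $f$ by a prescribed amount and climbs very little on the way.

**PROPOSITION 2.5.** *Let $f:X\to\mathbb R$ be continuous, $x\in X$, and $b>0$. Suppose that (1.1) holds at every $y$ with $f(x)-b\le f(y)<f(x)+\varepsilon b$. Then there is a curve $\Gamma:[0,b]\to\{f<f(x)+\varepsilon b\}$ with $\Gamma(0)=x$, $f(\Gamma(b))=f(x)-b$, and*

$$\|\Gamma(t)-\Gamma(s)\|\le(1+\varepsilon)^3\delta^{-1/2}\Theta(h,b)+C(Lh/\delta)^{1/m},\qquad h=|t-s|.\tag{2.6}$$

*Proof.* Put

$$u:=\frac{f-f(x)+b}{(1+\varepsilon)b},\qquad\delta':=\frac{\delta}{(1+\varepsilon)b},\qquad\kappa:=\frac{(2^{m-1}-1)\delta'}{1+\varepsilon}.$$

Then $u(x)=1/(1+\varepsilon)$, and $u$ satisfies (1.1) with constant $\delta'$ on $\{0\le u<1\}$. The sets $W:=\{u<1\}$ and $A:=\{u<0\}$ are open. For $y\in W$ define

$$V(y):=\inf\{\mathbb P(M_N\notin A)+\kappa\,\mathbb E\tau_N\},$$

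the infimum being over all walks from $y$, of any length $N\ge0$, whose segments lie in $W$.

Clearly $0\le V\le1$ and $V=0$ on $A$. A sufficiently small translation of an admissible walk is admissible and costs no more, so $V$ is upper semicontinuous. Taking a first step $\pm v$ and continuing with nearly optimal walks, padded by zero steps, proves (2.3).

We claim that $V(x)\le u(x)$. Define $G:=\min\{u_+-V,0\}$ on $W$ and $G:=0$ elsewhere. This function is bounded and is lower semicontinuous on $W$. It is also lower semicontinuous at points outside $W$, because $G\ge\min\{u-1,0\}$ everywhere. If the claim fails, then $G(x)<0$, and we apply Lemma 2.1 with

$$0<\eta<-G(x),\qquad\frac{\delta'}{1+\varepsilon}+\eta L<\delta'.$$

The resulting point $z$ has $G(z)<0$, so $z\in W$ and $V(z)>u_+(z)\ge0$. By Lemma 2.2, $V$ is lower semicontinuous at $z$. Thus $V>0$, and hence $u\ge0$, near $z$. It follows that $u-V\ge G$ near $z$, with equality at $z$. The minimizing property of $z$, inequality (2.1), and Lemma 2.2 now give $\xi\in X^*$ such that

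$$u(z+v)\ge u(z)+\langle\xi,v\rangle-\Big(\frac{\delta'}{1+\varepsilon}+\eta L\Big)\|v\|^m$$

for all small $v$. This contradicts (1.1) for $u$ at $z$, and the claim follows.

Put $T:=1/\kappa$. Since $V(x)\le1/(1+\varepsilon)<1-\varepsilon/2$, some admissible walk from $x$ satisfies

$$\mathbb P(M_N\notin A\text{ or }\tau_N>T)\le\mathbb P(M_N\notin A)+\kappa\,\mathbb E\tau_N<1-\varepsilon/2.$$

Hence there is an outcome for which $Y(T)\in A$ and the conclusion of Proposition 2.4 holds. Let $\Gamma(t):=Y(\varphi(Tt/b))$ until $u$ first vanishes, and keep $\Gamma$ constant afterwards. Since $T/b=(1+\varepsilon)^2/((2^{m-1}-1)\delta)$, we obtain (2.6). ∎

## 3. Descent curves in smooth Banach spaces

The following theorem is our main existence result.

**THEOREM 3.1.** *Let $X$ be a uniformly smooth Banach space with modulus of smoothness of power $m\in(1,2]$, and let $f:X\to\mathbb R$ be continuous. Suppose that $0<f(x)<\lambda$ and that (1.1) holds at every $y$ with $0<f(y)<\lambda$. Write $h=|t-s|$ for distinct $s,t\in[0,\lambda]$.*

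(i) *If $m<2$, there is a descent curve from $x$ at level $\lambda$ with*

$$\|\gamma(t)-\gamma(s)\|\le C_m(Lh/\delta)^{1/m}.$$

(ii) *If $m=2$, then for each $\varepsilon>0$ there is a descent curve from $x$ at level $\lambda$ with*

$$\|\gamma(t)-\gamma(s)\|\le(1+\varepsilon)\sqrt{\frac{2h}{\delta}\log\log\frac{16\lambda}{h}}+C_\varepsilon\sqrt{\frac{Lh}{\delta}}.\tag{3.1}$$

*The constants depend only on their subscripts.*

*Proof.* Fix $\varepsilon\in(0,1/8]$ and define

$$a_0:=f(x),\qquad b_k:=\varepsilon\min\{\lambda-a_k,a_k\},\qquad a_{k+1}:=a_k-b_k.$$

As long as $a_k\ge\lambda/2$, the numbers $b_k$ grow with ratio $1+\varepsilon$. Afterwards they decrease with ratio $1-\varepsilon$, and $a_k\to0$. Consequently

$$\sum_{k:\,b_k\le r}b_k^{1/m}\le Cr^{1/m}\quad\text{for all }r>0.\tag{3.2}$$

Starting at $x$, apply Proposition 2.5 repeatedly. This gives consecutive curves $\Gamma_k$ on $[0,b_k]$ that lead from the value $a_k$ to the value $a_{k+1}$ inside $\{f<a_k+\varepsilon b_k\}$. By (2.6), the image of $\Gamma_k$ has diameter at most $C(Lb_k/\delta)^{1/m}$.

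Put $t_k:=(1-2\varepsilon)(a_0-a_k)$. On $[t_k,t_{k+1}]$, let $\gamma$ pause for time $\varepsilon b_k$, run through $\Gamma_k$ by an affine change of parameter in time $(1-4\varepsilon)b_k$, and pause again for time $\varepsilon b_k$. On this interval,

$$f(\gamma(t))+t\le a_k+(1+\varepsilon)b_k+(1-2\varepsilon)(\lambda-a_k)\le\lambda.$$

By (3.2), $\gamma(t)$ converges as $t\uparrow(1-2\varepsilon)a_0$, and $f$ vanishes at the limit. Keeping $\gamma$ at this limit up to time $\lambda$ gives a descent curve.

Let $s<t$. If both lie in one interval $[t_k,t_{k+1}]$, then (2.6) and (2.2) give

$$\|\gamma(t)-\gamma(s)\|\le\frac{(1+\varepsilon)^3}{\sqrt{1-4\varepsilon}}\,\delta^{-1/2}\Theta(h,\lambda)+C(Lh/\delta)^{1/m}.\tag{3.3}$$

Otherwise, whenever $\gamma$ is nonconstant on $[s,t]\cap[t_k,t_{k+1}]$, the interval $[s,t]$ contains one of the two pauses of that stage. Then $b_k\le h/\varepsilon$. Adding diameters and using (3.2) gives $\|\gamma(t)-\gamma(s)\|\le C(Lh/\delta)^{1/m}$.

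Thus (3.3) always holds. Taking $\varepsilon=1/8$ proves (i). The fraction in (3.3) tends to 1 as $\varepsilon\to0$, which proves (ii). ∎

In finite dimensions, both continuity and the strict inequality $\lambda>f(x)$ can be dropped.

**COROLLARY 3.2.** *Let $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$ be lower semicontinuous. Suppose that it satisfies (1.1), with the Euclidean norm and $m=2$, wherever $0<f<\infty$. If $0<f(x)<\infty$ and $\varepsilon>0$, then there is a descent curve from $x$ at level $\lambda=f(x)$ that satisfies (3.1) with $L=1$.*

*Proof.* The functions

$$f_k(y):=\min_z\{f(z)_++k\|y-z\|^{1/2}\}$$

are continuous and increase pointwise to $f_+$. Put $\lambda_k:=f(x)+1/k$. Suppose that $0<f_k(y)<\lambda_k$, and let $z$ attain the minimum.

If $z=y$, then $f_k\le f$ near $y$, with equality at $y$. So $f_k$ inherits (1.1) at $y$.

If $r:=\|y-z\|>0$, then $r<(\lambda_k/k)^2$. The function $f(z)_++k\|\cdot-z\|^{1/2}$ majorizes $f_k$, is smooth near $y$, and agrees with $f_k$ at $y$. Its radial second derivative there is $-kr^{-3/2}/4$. This is less than $-2\delta$ for large $k$, uniformly in $y$, so (1.1) holds again.

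For large $k$, Theorem 3.1 therefore gives descent curves $\gamma_k$ for $f_k$ from $x$ at level $\lambda_k$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly on $[0,f(x)]$ to a curve $\gamma$ satisfying (3.1). For $j\le k$ we have $f_j(\gamma_k(t))\le\lambda_k-t$. Let $k\to\infty$ and then $j\to\infty$. ∎

*Remark 3.1.* Taking $s=0$, $t=\lambda$, and $\lambda\downarrow f(x)$ in Theorem 3.1 recovers (1.2) for continuous $f$, up to a factor depending only on $m$. The exponent in (i) is optimal. Indeed, $f(y)=1-\|y\|^m$ on $\ell_m$ satisfies (1.1) with $\delta=1$, as one sees by testing with $v=te_n$ and letting $n\to\infty$ first. Every descent curve from $0$ then has $\|\gamma(t)\|^m\ge t-(\lambda-1)$.

*Remark 3.2.* Unlike (1.2), Theorem 3.1 fails for lower semicontinuous functions in infinite dimensions. On $\ell_2$, let $f(y)=1-\|y\|^2$ if $ny_n\in\mathbb Z$ for all $n$, and let $f(y)=\infty$ otherwise. The vectors $v=\pm e_n/n$ verify (1.1) with $m=2$ and $\delta=1$. However, the domain of $f$ contains no nonconstant path.

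## 4. Sharpness in Euclidean spaces

We now show that the iterated logarithm in (3.1) is necessary. In this section $m=2$, $\delta=1$, and $|\cdot|$ is the Euclidean norm. The *$p$-variation* of a path is the supremum of $\sum_i|\gamma(t_i)-\gamma(t_{i-1})|^p$ over all partitions of its parameter interval.

Call a function $g$ *balanced* if at each point $y$ there are arbitrarily small $v\ne0$ with

$$g(y+v)+g(y-v)\le2g(y).$$

In that case $g-|\cdot|^2$ satisfies (1.1) everywhere, because the linear terms for $v$ and $-v$ cancel. Call $z$ an *inner point* of a set if it is the midpoint of a nondegenerate segment in that set.

**LEMMA 4.1.** *Consider finitely many nonempty closed sets $P\subset\mathbb R^n$, each with an affine function $\psi_P$ whose values on $P$ lie in $[0,1]$. Suppose that each $z\in P$ with $\psi_P(z)<1$ is an inner point of one of the sets, say $P'$, with $\psi_{P'}(z)\le\psi_P(z)$. Then for $K>0$ the function*

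$$g(y):=\min\Big\{1,\ \min_P\min_{z\in P}\big(\psi_P(z)+K|y-z|\big)\Big\}$$

*is continuous and balanced, and $\{g<1\}$ lies within distance $1/K$ of the union of the sets.*

*Proof.* Only the balance needs proof, and it is clear where $g(y)=1$. Elsewhere take a minimizing pair $(P,z)$. By hypothesis we may assume that $z$ is an inner point of $P$. For small $v$ along the corresponding segment, $g(y\pm v)\le\psi_P(z\pm v)+K|y-z|$. Add the two inequalities. ∎

We need one result from probability. For independent uniform signs $\sigma_1,\dots,\sigma_q$, let $U_q$ be the maximum of $\sum_J(\sum_{k\in J}\sigma_k)^2$ over all partitions of $\{1,\dots,q\}$ into intervals $J$. Lewko and Lewko [12, Theorem 2] proved that

$$\frac{U_q}{2q\log\log q}\to1\quad\text{in probability}.\tag{4.1}$$

The next lemma builds a wall that can be crossed only along typical trajectories of a walk.

**LEMMA 4.2.** *Let $R\ge3$ be an integer. For every sufficiently large integer $q$ there is a continuous balanced function $g:\mathbb R^3\to[0,1]$ with the following properties.*

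(a) *$g(y)=g(0)\le1/R$ for $|y|\le1$, and $g(y)=0$ for $|y|\ge R+3$.*

(b) *Every path in $\{g<1\}$ from $\{|y|\le1\}$ to $\{|y|\ge R+3\}$ has finitely many nonoverlapping parameter intervals over which its increments have lengths $\ell_i$ satisfying*

$$\ell_i\ge q^{-4},\qquad\sum_i\ell_i^2\ge2(1-1/R)R^2\log\log q.$$

*Proof. Step 1: the walks.* Put $n:=q^3$ and $N:=(R+3)^2n^2$. From each vertex of the cube $D:=[-1,1]^3$, start a walk of $N$ steps in an oriented plane through that vertex and the origin. Let $d_k$ be the rotation of $M_{k-1}/(n|M_{k-1}|)$ through a right angle. These are the tangential steps used in [10], and they give

$$|M_k|^2=3+k/n^2.$$

For $k_0:=2n^2$ and $k_1:=k_0+R^2n^2$ we have

$$|M_{k_0}|=\sqrt5,\qquad|M_{k_1}|<R+1,\qquad|M_N|>R+3.$$

Divide the steps $k_0+1,\dots,k_1$ into blocks of $q$ consecutive steps. The direction of $d_k$ turns by at most $1/n$ per step, so two vectors $d_k$ in one block differ by at most $q/n^2$. Hence the increment of the walk over a subinterval $J$ of a block has length at least

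$$\frac1n\Big(\Big|\sum_{k\in J}\sigma_k\Big|-\frac1q\Big).\tag{4.2}$$

Call a sign sequence *rough* if the values of $U_q$ on the blocks add up to at least $2(1-\frac1{2R})R^2n^2\log\log q$. By (4.1), the expectation of $(1-U_q/(2q\log\log q))_+$ tends to zero. Markov's inequality, applied to the average of this quantity over the blocks, shows that the probability $p_0$ of not being rough is at most $1/R$ for large $q$.

*Step 2: separating the branches.* Each walk is indexed by a finite binary tree. Perturb the vectors $d_k(\sigma_1,\dots,\sigma_{k-1})$ one at a time, parents before children, so that each new segment meets the earlier segments and the eight roots only at its own midpoint. This is possible in $\mathbb R^3$, because the forbidden directions lie in finitely many planes. Make the perturbations so small that every node moves by less than $\vartheta:=1/(qn)$. The segments now form eight disjoint embedded trees.

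Give each node the conditional probability $\psi$ that the sequence is not rough, given the signs leading to that node. The value at the midpoint of a segment is the mean of the values at its ends. So $\psi$ extends affinely to each segment. Discard the segments on which $\psi\equiv1$, and let $F$ be the union of the others.

Apply Lemma 4.1 to the retained segments, to $D$ with the constant $p_0$, and to $E:=\{|y|\ge R+3\}$ with the constant $0$. Its hypothesis holds for the following reasons.

- Every point of $E$ is an inner point of $E$.
- The vertices of $D$ are midpoints of retained segments, and $\psi=p_0$ there. All other points of $D$ are inner.
- An end of a segment with $\psi<1$ is either the midpoint of a retained segment or a node of generation $N$. In the latter case it lies in $E$.

Since $F$ misses the ball $\{|y|\le3/2\}$, property (a) holds for $K\ge4$.

*Step 3: crossing paths.* The compact polyhedron $F$ is a retract of a neighborhood. Choose $K\ge4$ so large that the retraction is defined on the $1/K$-neighborhood of $F$ and moves its points by less than $\vartheta$.

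A path as in (b) has a subpath that crosses the shell $\{2\le|y|\le R+2\}$ from its inner to its outer boundary and stays in it. This subpath lies within $1/K$ of $F$. Its retraction runs in one tree, from a point before generation $k_0$ to a point beyond generation $k_1$. The latter point lies on a retained segment, so the signs leading to it are rough. Its ancestors of generations $k_0,\dots,k_1$ separate the two points and are first visited in that order. Therefore the original path passes, in order, within $2\vartheta$ of the unperturbed points $M_{k_0},\dots,M_{k_1}$ of a rough sequence.

Take an optimal partition of each block and discard the intervals $J$ whose signs sum to zero. By (4.2), each remaining $J$ gives an increment of the path of length at least

$$\frac1n\Big(\Big|\sum_{k\in J}\sigma_k\Big|-\frac5q\Big)\ge\frac{1-5/q}{n}\Big|\sum_{k\in J}\sigma_k\Big|.$$

For large $q$, this and roughness imply (b). ∎

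**THEOREM 4.3.** *There is a continuous function $f:\mathbb R^3\to\mathbb R$ with $f(0)=1$ that satisfies (1.1) everywhere, with $m=2$ and $\delta=1$, and has the following properties.*

(i) *Every descent curve from $0$ at level $1$ satisfies*

$$\limsup_{h\downarrow0}\ \sup_{|t-s|=h}\frac{|\gamma(t)-\gamma(s)|}{\sqrt{2h\log\log(1/h)}}\ge1.$$

(ii) *Every nonconstant path that starts at $0$ and stays in $\{f\le1\}$ has infinite 2-variation. In particular, it has no $1/2$-Hölder parametrization.*

*Proof.* Put $\rho_3:=1/4$, $r_j:=\rho_j/(j+3)$, and $\rho_{j+1}:=r_j/2$ for $j\ge3$. Let $g_j$ be given by Lemma 4.2 with $R=j$ and $q=q_j$, where $q_j\ge1/r_j$ and $r_j^2\log\log q_j\to\infty$. Define

$$G(y):=\sum_{j\ge3}4\rho_j^2\big(g_j(y/r_j)-g_j(0)\big),\qquad f(y):=1-|y|^2+G(y).\tag{4.3}$$

The series converges uniformly. Its $j$th term vanishes for $|y|\le r_j$ and is a nonpositive constant for $|y|\ge\rho_j$. Near any $y\ne0$, at most one term is nonconstant. Also $G\le0=G(0)$ on each sphere $\{|y|=\rho_j\}$. Hence $G$ is balanced, and $f$ satisfies (1.1).

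Since $\rho_{i+1}\le\rho_i/12$ and $g_i(0)\le1/i$, we have

$$f(y)\ge1-(1+5/j)\rho_j^2+4\rho_j^2g_j(y/r_j)\quad\text{for }|y|\le\rho_j.\tag{4.4}$$

In this ball, therefore, $f(y)\le1$ implies $g_j(y/r_j)<1$.

Let $\gamma$ be a nonconstant path in $\{f\le1\}$ with $\gamma(0)=0$. For each large $j$, let $T_j$ be the first time at which $|\gamma|=\rho_j$. Lemma 4.2 gives nonoverlapping subintervals of $[0,T_j]$, of lengths $h_i$, over which the increments of $\gamma$ have lengths $\ell_i$ with

$$\ell_i\ge q_j^{-5},\qquad\sum_i\ell_i^2\ge2(1-1/j)j^2r_j^2\log\log q_j.\tag{4.5}$$

The last expression tends to infinity, which proves (ii).

If $\gamma$ is a descent curve at level 1, then (4.4) also gives $T_j\le(1+5/j)\rho_j^2$. Suppose that (i) fails. Then there is $c\in(0,1)$ such that $|\gamma(t)-\gamma(s)|\le c\,\Theta(|t-s|,1)$ whenever $|t-s|$ is small. For large $j$, the first part of (4.5) forces $h_i\ge q_j^{-11}$. Hence

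$$\sum_i\ell_i^2\le2c^2T_j\log\log(16q_j^{11})\le2c^2(1+5/j)(j+3)^2r_j^2\log\log(16q_j^{11}).$$

Comparing this with (4.5) and letting $j\to\infty$ gives $c\ge1$, a contradiction. ∎

Smoothness of $f$ does not improve the uniform estimate. The approximation in the next proof is modeled on the patching arguments of Richberg [14] and Diederich and Fornæss [4].

**COROLLARY 4.4.** *Let $0<c<1$ and $\Lambda>0$. There is a polynomial $P$ on $\mathbb R^3$ with $P(0)=1$, whose Hessian has an eigenvalue less than $-2$ at every point of $\{P>0\}$, and which has the following properties.*

(i) *No descent curve from $0$ at level $1$ satisfies $|\gamma(t)-\gamma(s)|\le c\,\Theta(h,1)+\Lambda\sqrt h$ for all $s,t$, where $h=|t-s|$.*

(ii) *Every path in $\{P\le1\}$ from $0$ to $\{P\le0\}$ has 2-variation greater than $\Lambda$.*

*Proof.* Let $f$ be the function (4.3) and put $B:=\{|y|\le3\}$. Fix $\theta\in(0,1)$ and $\eta>0$. For $y\in B$, choose $v\ne0$ with

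$$f(y+v)+f(y-v)\le2f(y)-2|v|^2.$$

Take it so small that $|v|^2<\eta$ and $f$ oscillates by less than $\eta$ on the closed ball $B_y$ with center $y$ and radius $|v|$. For $s\in\mathbb R$ and $w\perp v$ put

$$Q_y(y+sv+w):=f(y)-\tfrac{1-\theta}{2}|v|^2+\tfrac s2\big(f(y+v)-f(y-v)\big)-\theta s^2|v|^2+K|w|^2.$$

Then $Q_y(y)<f(y)$ and $Q_y(y\pm v)>f(y\pm v)$. For large $K$, depending on $y$, we get $Q_y>f$ on $\partial B_y$. Also $Q_y>f-3\eta$ on $B_y$, and the Hessian of $Q_y$ has the eigenvalue $-2\theta$.

Choose finitely many of these pairs $(Q_i,B_i)$ so that the open sets $\{z\in\operatorname{int}B_i:Q_i(z)<f(z)\}$ cover $B$. A polynomial of degree at most two has at most one critical value. So, after adding small constants that preserve the preceding properties, we may assume that $\nabla Q_i\ne\nabla Q_j$ wherever $Q_i=Q_j$ with $i\ne j$.

Take smooth functions $\chi_i$ with values in $[0,1]$, supported in $\operatorname{int}B_i$ and equal to 1 near $\{z\in B_i:Q_i(z)\le f(z)\}$. The function

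$$F_\beta:=-\beta^{-1}\log\sum_i\chi_ie^{-\beta Q_i}$$

is smooth near $B$, and $|F_\beta-f|<4\eta$ on $B$ for large $\beta$.

We claim that, for large $\beta$, its Hessian has an eigenvalue less than $-2\theta+\eta$ at every point of $B$. Otherwise this fails along some $\beta_k\to\infty$ and $z_k\to z\in B$. Among the indices with $z\in B_i$, let $J$ consist of those minimizing $Q_i(z)$. For $i\in J$ we have $\chi_i=1$ near $z$. Dropping the other terms changes $F_\beta$ near $z$ by an amount that is exponentially small in $C^2$. Thus, at $z_k$,

$$\nabla^2F_{\beta_k}=\sum_{i\in J}p_i\nabla^2Q_i-\frac{\beta_k}{2}\sum_{i,j\in J}p_ip_j(\nabla Q_i-\nabla Q_j)^{\otimes2}+o(1),$$

where $(p_i)$ is the probability vector proportional to $(e^{-\beta_kQ_i(z_k)})_{i\in J}$. Pass to a subsequence along which this vector converges. If the limit is a unit mass, the least eigenvalue is at most $-2\theta+o(1)$. If not, the second sum drives the least eigenvalue to $-\infty$. This proves the claim.

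Now let $\theta\uparrow1$ and $\eta\downarrow0$. Approximate the resulting functions by polynomials in $C^2(B)$, multiply by factors tending to 1, and add constants tending to 0. This gives polynomials $P_k\to f$ uniformly on $B$, with $P_k(0)=1$ and least Hessian eigenvalue less than $-2$ on $B$.

Since $f\le-3$ for $|y|\ge2$, we may assume that $P_k<0$ for $2\le|y|\le3$. Subtract a sufficiently high power of $|y|^2/6$ from each $P_k$. Then $P_k<0$ for all $|y|\ge2$, while the other properties persist on $\{|y|\le2\}$.

Suppose that (i) fails for infinitely many $P_k$. Stop the corresponding curves when they reach $\{P_k\le0\}$, so that they stay in $\{|y|\le2\}$. A subsequence converges uniformly to a descent curve for $f$ that contradicts Theorem 4.3(i). A path with 2-variation at most $\Lambda$ can be parametrized on $[0,1]$ so that $|\gamma(t)-\gamma(s)|^2\le\Lambda|t-s|$; see [3]. Hence the same argument and Theorem 4.3(ii) show that (ii) holds for all large $k$. ∎

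The trees in Lemma 4.2 need three dimensions. In the plane we can still show that the exponent $1/2$ cannot be raised.

**THEOREM 4.5.** *There is a continuous function $f:\mathbb R^2\to\mathbb R$ with $f(0)=1$ that satisfies (1.1) everywhere, with $m=2$ and $\delta=1$, and such that every nonconstant path from $0$ in $\{f\le1\}$ has infinite $p$-variation for all $p\in[1,2)$.*

*Proof.* Fix $R\ge3$ and a large integer $n$. Let $D_0$ be a solid regular $n$-gon centered at $0$ with circumradius $3/2$. Let $D_{k+1}$ be the regular $n$-gon whose sides have the vertices of $D_k$ as midpoints. The circumradius of $D_k$ is $s_k=\frac32\cos^{-k}(\pi/n)$. Let $N$ be the least index with $s_N\ge R+3$.

Apply Lemma 4.1 to $D_0$, the sides of $D_1,\dots,D_N$, and $\{|y|\ge R+3\}$, all with $\psi=0$. The resulting function $g$ has property (a) of Lemma 4.2.

The polyhedron $F:=\bigcup_{k=1}^N\partial D_k$ meets the circle of radius $s_k$ only at the vertices of $D_k$. Each such vertex is at distance at least $s_k\tan(\pi/n)>4/n$ from every vertex of $D_{k+1}$. For large $n$, more than $1+n^2/20$ of the radii $s_k$ lie in $[3,4]$.

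Choose $K\ge4$ so large that the $1/K$-neighborhood of $F$ retracts onto $F$ with displacement less than $1/n$. A path in $\{g<1\}$ that crosses $\{2\le|y|\le R+2\}$ has a subpath whose retraction meets these circles in order. So the path has at least $n^2/20$ nonoverlapping increments of length at least $2/n$, and its $p$-variation is at least $n^{2-p}/10$.

Use these functions in (4.3), with $R=j$ and $n=n_j\ge e^{1/r_j}$ sufficiently large. As in the proof of Theorem 4.3, $f$ satisfies (1.1) and (4.4). Every nonconstant path from $0$ in $\{f\le1\}$ then has $p$-variation at least $r_j^pn_j^{2-p}/10$ for all large $j$. This tends to infinity for each $p<2$. ∎

The functions in Theorems 4.3 and 4.5 are at least $5/6$ on $\{|y|\le1/4\}$, by (4.4). Outside this ball they equal a constant minus $|y|^2$. They therefore satisfy the hypotheses of [8, Theorem 3.5] and have error bounds of Lipschitz type. So even a Lipschitz error bound, when it comes from second-order conditions, need not be realized by any rectifiable path in the initial sublevel set.

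For lower semicontinuous functions on $\mathbb R^3$, Corollary 3.2 and Theorem 4.3 show that the infimum of the admissible coefficients in front of the first square root in (3.1) is exactly 1. We have not decided whether this infimum is attained, or whether the iterated logarithm is needed in the plane.

## REFERENCES

[1] P. Blanc and J. D. Rossi, *Games for eigenvalues of the Hessian and concave/convex envelopes*, J. Math. Pures Appl., 127 (2019), pp. 192–215.

[2] J. M. Borwein and D. Preiss, *A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions*, Trans. Amer. Math. Soc., 303 (1987), pp. 517–527.

[3] V. V. Chistyakov and O. E. Galkin, *On maps of bounded p-variation with p > 1*, Positivity, 2 (1998), pp. 19–45.

[4] K. Diederich and J. E. Fornæss, *Smoothing q-convex functions and vanishing theorems*, Invent. Math., 82 (1985), pp. 291–305.

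[5] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, *Curves of descent*, SIAM J. Control Optim., 53 (2015), pp. 114–138.

[6] P. Friz and H. Oberhauser, *Isoperimetry and rough path regularity*, arXiv:0711.0163.

[7] B. Fuglede, *Asymptotic paths for subharmonic functions*, Math. Ann., 213 (1975), pp. 261–274.

[8] Y. He and J. Sun, *Second-order sufficient conditions for error bounds in Banach spaces*, SIAM J. Optim., 17 (2006), pp. 795–805.

[9] L. R. Huang and K. F. Ng, *On first- and second-order conditions for error bounds*, SIAM J. Optim., 14 (2004), pp. 1057–1073.

[10] R. V. Kohn and S. Serfaty, *A deterministic-control-based approach to motion by curvature*, Comm. Pure Appl. Math., 59 (2006), pp. 344–407.

[11] J. Lewis, J. Rossi, and A. Weitsman, *On the growth of subharmonic functions along paths*, Ark. Mat., 22 (1984), pp. 109–119.

[12] A. Lewko and M. Lewko, *An exact asymptotic for the square variation of partial sum processes*, arXiv:1106.0783.

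[13] I. Pinelis, *Optimum bounds for the distributions of martingales in Banach spaces*, Ann. Probab., 22 (1994), pp. 1679–1706.

[14] R. Richberg, *Stetige streng pseudokonvexe Funktionen*, Math. Ann., 175 (1968), pp. 257–286.

[15] S. Rolewicz, *On α(·)-paraconvex and strongly α(·)-paraconvex functions*, Control Cybernet., 29 (2000), pp. 367–377.

[16] S. J. Taylor, *Exact asymptotic estimates of Brownian path variation*, Duke Math. J., 39 (1972), pp. 219–241.

[17] Z. Wu and J. J. Ye, *First-order and second-order conditions for error bounds*, SIAM J. Optim., 14 (2003), pp. 621–645.
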